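# A short proof of convergence for the adaptive exchange sampler

Claude

*Autonomous unpublished manuscript*

The adaptive exchange sampler simulates from posteriors with intractable normalizing constants by resampling auxiliary data from the output of a second chain. Jin, Yuan and Liang (2013) stated a convergence theorem for the target chain run with a stored auxiliary collection of fixed size. In this paper, we give a short proof of that theorem. Given the collection, the target chain is an exact exchange algorithm for a modified model. It therefore has an explicit invariant measure, and the theorem follows from a triangle inequality. The assumptions are the original ones: a likelihood bounded above and away from zero, weights confined to a compact set, standard gain and drift conditions on the auxiliary chain, and an irreducible and aperiodic exact exchange kernel. The conclusion holds almost surely and in mean, and the required number of target iterations does not depend on the size of the collection. An example shows that convergence can fail if the collection is regenerated at every iteration.

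AMS 2000 subject classifications: Primary 65C05; secondary 60J22.

Keywords and phrases: Exchange algorithm, Detailed balance, Intractable normalizing constant, Stochastic approximation Monte Carlo.

## 1. INTRODUCTION

Many models for dependent data, including the exponential random graph model (ERGM), have a likelihood $f(\boldsymbol y|\theta)=\psi(\boldsymbol y|\theta)/\kappa(\theta)$ in which $\psi$ is easy to evaluate and $\kappa$ is not. Under a prior density $\pi(\theta)$, the posterior density is

$$\pi(\theta|\boldsymbol y)\propto \pi(\theta)\,\psi(\boldsymbol y|\theta)/\kappa(\theta),$$

and a Metropolis-Hastings (MH) step would require the unknown ratio $\kappa(\theta)/\kappa(\theta')$.

Two kinds of remedy have been developed; see [16] for a review. The first cancels the ratio with an auxiliary data set, as in Møller et al. [14] and the exchange algorithm of Murray, Ghahramani and MacKay [15]. These methods need exact draws from the model. The second estimates $\kappa$ by importance sampling, following Geyer and Thompson [5]. Atchadé, Lartillot and Robert [4] insert such an estimate into an MH sampler and prove a law of large numbers for compact parameter spaces. Habeck, Rudolf and Sprungk [6] bound the effect of the substitution on the posterior.

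The adaptive exchange (AEX) algorithm replaces the exact draws of [15] by importance resampling from a stochastic approximation Monte Carlo (SAMC) chain [11]. Liang et al. [10] study it as an adaptive Markov chain; our account of that work relies on [7] and [16]. Jin, Yuan and Liang [7, Theorem 3.1] drop the compactness of the parameter space assumed in an early version of it. Their theorem says that the kernel $\tilde P_l$ built from $l$ auxiliary samples comes within $\varepsilon$ of the posterior after $k$ steps, provided that $l$ is large and $k$ exceeds a threshold depending on $l$.

The argument in [7] quotes the convergence and strong law of SAMC [3]. It then introduces a third kernel, transfers irreducibility and aperiodicity to $\tilde P_l$ by induction, and controls four error terms. Two of its steps are incomplete. A stationary distribution for $\tilde P_l$ is inferred from irreducibility and aperiodicity, which is not valid on a general noncompact space. Also, an intermediate time is chosen depending on $l$, while the threshold for $l$ depends on that time.

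In this paper, we prove the theorem from one observation. Given the auxiliary samples, $\tilde P_l$ is exactly reversible with respect to the posterior in which $\kappa$ is replaced by its importance sampling estimate. Thus AEX also belongs to the second class of methods. The verification is the detailed balance calculation of [15] with a different reference measure, but we know of no earlier use of it for AEX. Since the distance to an invariant measure never increases, it remains only to compare AEX with the exact algorithm over a fixed number of steps.

Compared to the proof in [7], ours needs no third kernel and no irreducibility, aperiodicity or ergodicity of $\tilde P_l$. Nor does it need the SAMC weights to converge. Under the same conditions it gives a threshold for $k$ that is free of $l$. The only outside results used are two standard facts about homogeneous Markov chains, stated in Appendix A.

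The rest of the paper has four sections. Section 2 describes the algorithm, and Section 3 states the convergence results, which are proved in Appendix B. Section 4 gives an example showing that the auxiliary samples must be reused. Section 5 is a short discussion.

## 2. ADAPTIVE EXCHANGE ALGORITHM

Let $\Theta$ be a Borel subset of a Euclidean space, with a $\sigma$-finite reference measure $d\theta$, and let $\Pi$ denote the posterior distribution. Let $f(\boldsymbol x|\theta)$ be a jointly measurable density with respect to a measure $\lambda$ on the sample space $\mathcal X$. As in [7], we assume throughout that

$$0<f_*\le f(\boldsymbol x|\theta)\le f^*<\infty\quad\text{on }\mathcal X\times\Theta. \tag{1}$$

Then $\lambda$ is finite, and we rescale it to be a probability measure. We write $\mu(g)=\int g\,d\mu$ and $\|\mu\|=\sup_{|g|\le1}|\mu(g)|$. The letter $C$ denotes a finite nonrandom constant that may change from line to line.

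### 2.1 The exchange algorithm

From $\theta$, the exchange algorithm proposes $\theta'$ from a density $q(\cdot|\theta)$ and draws $\boldsymbol x\sim f(\cdot|\theta')$. It accepts $\theta'$ with probability

$$\alpha(\theta,\boldsymbol x,\theta')=\min\left\{1,\ \frac{\pi(\theta'|\boldsymbol y)\,q(\theta|\theta')\,f(\boldsymbol x|\theta)}{\pi(\theta|\boldsymbol y)\,q(\theta'|\theta)\,f(\boldsymbol x|\theta')}\right\}, \tag{2}$$

in which all values of $\kappa$ cancel. We set $\alpha=0$ if the numerator vanishes, and $\alpha=1$ if only the denominator does.

We need a slightly more general kernel. For any probability measure $\mu$ on $\mathcal X$, put $Z_\mu(\theta)=\int f(\boldsymbol x|\theta)\mu(d\boldsymbol x)$, which lies in $[f_*,f^*]$. Draw $\boldsymbol x$ from $f(\boldsymbol x|\theta')\mu(d\boldsymbol x)/Z_\mu(\theta')$ and keep the rule (2). The mean acceptance probability and the transition kernel are

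$$A_\mu(\theta,\theta')=\frac{1}{Z_\mu(\theta')}\int\alpha(\theta,\boldsymbol x,\theta')f(\boldsymbol x|\theta')\,\mu(d\boldsymbol x), \tag{3}$$

$$P_\mu(\theta,d\theta')=q(\theta'|\theta)A_\mu(\theta,\theta')\,d\theta'+\rho_\mu(\theta)\,\delta_\theta(d\theta'),$$

where $\rho_\mu(\theta)$ is the rejection probability. The exact algorithm is the case $\mu=\lambda$, for which $Z_\lambda\equiv1$. In that case we write $A$, $P$ and $\rho$.

### 2.2 The adaptive exchange algorithm

Fix points $\theta^{(1)},\dots,\theta^{(m)}$ in $\Theta$, positive frequencies $p_1,\dots,p_m$ with sum one, and a positive nonincreasing gain sequence satisfying

$(A_1)$ $\quad a_t\to0$, $\ \sum_t a_t=\infty$, and $\sum_t a_t^\eta<\infty$ for some $\eta\in(1,2)$.

**Auxiliary chain.** The state is $\xi_t=(J_t,\boldsymbol z_t)\in\tilde{\mathcal X}=\{1,\dots,m\}\times\mathcal X$, together with a weight vector $w_t$. The initial values $\xi_0$ and $w_0$ are fixed. Given the past, $\xi_{t+1}$ is drawn from $Q_{w_t}(\xi_t,\cdot)$. Here $Q_w$ updates one of the two coordinates, chosen at random, by MH moves with invariant distribution

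$$\gamma_w(i,d\boldsymbol z)\propto\frac{\psi(\boldsymbol z|\theta^{(i)})}{w^{(i)}}\,\lambda(d\boldsymbol z). \tag{4}$$

The weights then move by

$$\log w_{t+1}^{(i)}=\log w_t^{(i)}+a_{t+1}\{I(J_{t+1}=i)-p_i\}.$$

As in [7], they are assumed to stay in a compact set $\mathcal W\subset(0,\infty)^m$. This may be enforced by clipping them to a box. The only property of the update that we use is

$$|w_{t+1}-w_t|\le Ca_{t+1}. \tag{5}$$

**Target chain.** Let $\boldsymbol S_l$ be the collection of the first $l$ auxiliary samples and their weights. The target chain follows the exchange algorithm, except that it sets $\boldsymbol x=\boldsymbol z_t$, $1\le t\le l$, with probability proportional to $w_t^{(J_t)}\psi(\boldsymbol z_t|\theta')/\psi(\boldsymbol z_t|\theta^{(J_t)})$. Denote its kernel by $\tilde P_l$, and define

$$u_w(i,\boldsymbol z)=\frac{w^{(i)}}{\psi(\boldsymbol z|\theta^{(i)})},\qquad \mu_l=\frac{\sum_{t=1}^l u_{w_t}(\xi_t)\,\delta_{\boldsymbol z_t}}{\sum_{t=1}^l u_{w_t}(\xi_t)}.$$

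The resampling distribution is proportional to $f(\boldsymbol x|\theta')\mu_l(d\boldsymbol x)$, and $\mu_l$ does not involve $\theta'$. Hence

$$\tilde P_l=P_{\mu_l}.$$

We abbreviate $Z_{\mu_l}$ and $A_{\mu_l}$ to $Z_l$ and $A_l$.

The kernel $\tilde P_l$ is random through $\boldsymbol S_l$, a dependence that the notation of [7] suppresses. After $k$ steps from $\theta_0$, the target chain has conditional distribution $\tilde P_l^k(\theta_0,\cdot)$ given $\boldsymbol S_l$, and unconditional distribution $E[\tilde P_l^k(\theta_0,\cdot)]$. We treat both.

## 3. CONVERGENCE OF THE ADAPTIVE EXCHANGE ALGORITHM

Lemma 3.1 says that the weighted samples approximate the reference measure.

**Lemma 3.1.** *Assume (1), that the weights stay in the compact set $\mathcal W$, and that $(A_1)$ and $(A_2)$ (given in Appendix A) hold. Then, for every bounded measurable $g$ on $\mathcal X$,*

$$\mu_l(g)\to\lambda(g)\ \text{ a.s.},\qquad E\{\mu_l(g)-\lambda(g)\}^2\le C\sup|g|^2/l,$$

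*where $C$ does not depend on $g$ or $l$.*

The almost sure statement is a ratio form of the strong law that [7] quotes from the SAMC literature; see also Liang [9]. A reader who grants that law can skip the proof of Lemma 3.1, which we include to make the paper self-contained. It uses the Poisson equation method of Andrieu and Moulines [1], surveyed in [8]. The weights need not converge, because the relevant summand has mean zero under $\gamma_w$ for every $w$.

Lemma 3.2 is the key step. It involves no approximation.

**Lemma 3.2.** *Assume (1). For every probability measure $\mu$ on $\mathcal X$, the kernel $P_\mu$ is reversible with respect to the finite measure $\Pi(d\theta)/Z_\mu(\theta)$. In particular, $\Pi$ is invariant for $P$, and $\Pi_l(d\theta)=\Pi(d\theta)/Z_l(\theta)$ is invariant for $\tilde P_l$.*

Note that $\kappa(\theta)Z_l(\theta)=\int\psi(\boldsymbol x|\theta)\mu_l(d\boldsymbol x)$ is an importance sampling estimate of $\kappa(\theta)$. Up to normalization, $\Pi_l$ is therefore the posterior for a Monte Carlo likelihood of the type used in [5] and [4].

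Theorem 3.1 is the convergence theorem of [7], in a stronger form.

**Theorem 3.1.** *Assume the conditions of Lemma 3.1, and that $P$ is irreducible and aperiodic. Fix any $\theta_0\in\Theta$ and $\varepsilon>0$. There exist a nonrandom integer $K(\varepsilon,\theta_0)$ and an almost surely finite random integer $L(\varepsilon,\theta_0)$ such that*

$$\|\tilde P_l^k(\theta_0,\cdot)-\Pi\|\le\varepsilon\quad\text{for all } l>L(\varepsilon,\theta_0),\ k>K(\varepsilon,\theta_0). \tag{6}$$

*Moreover, for all $l,n\ge1$,*

$$E\sup_{k\ge n}\|\tilde P_l^k(\theta_0,\cdot)-\Pi\|\le\|P^n(\theta_0,\cdot)-\Pi\|+\frac{Cn}{\sqrt l}, \tag{7}$$

*where $C$ does not depend on $l$, $n$ or $\theta_0$. Consequently, (6) also holds for $E[\tilde P_l^k(\theta_0,\cdot)]$, with nonrandom $L$ and $K$.*

We make two remarks on the assumptions.

- Every condition above is assumed in [7]. That paper also assumes that $\mathcal X$ is compact and that $\tilde P_l$ has positive rejection probability everywhere. We use neither assumption.
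- If nothing confines the weights, (6) still holds almost surely on the event that they never leave $\mathcal W$. To see this, apply the theorem to the chain whose weights are frozen at their last value before leaving $\mathcal W$. That chain still satisfies (5).

## 4. AN EXAMPLE WITH REGENERATED AUXILIARY SAMPLES

One might instead average over $\boldsymbol S_l$ before taking powers, and read the theorem as a statement about $\bar P_l=E[\tilde P_l]$. This kernel describes a different algorithm, which runs a new auxiliary chain of length $l$ at every target iteration. Under that reading the statement is false, as we now show. The construction is in the spirit of the transient noisy MH chains of Medina-Aguayo, Lee and Roberts [12]. It plays no part in the proof of Theorem 3.1.

Let $\mathcal X=\{0,1\}$ and $\Theta=\{1,2,\dots\}$. Let the model be Bernoulli, with success probability $1/3$ for odd $\theta$ and $1/2$ for even $\theta$. Choose the prior so that $\pi(\theta|\boldsymbol y)\propto\theta^{-2}$. Propose $\theta+1$ with probability $2/3$, and $\max(\theta-1,1)$ otherwise.

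For the auxiliary chain, take $m=2$ and $\theta^{(i)}=i$. Propose the index uniformly, update $\boldsymbol z$ by an exact draw, and clip the weights to $[1/2,2]^2$. Use any gains satisfying $(A_1)$. The entries of $Q_w$ are Lipschitz in $w$, and those of $Q_w^2$ are bounded away from zero. So $(A_2)$ holds with $V\equiv1$.

For the move from $\theta$ to $\theta+1$, the ratio in (2) is

$$\frac12\left(\frac{\theta}{\theta+1}\right)^2\frac{f(\boldsymbol x|\theta)}{f(\boldsymbol x|\theta+1)}\in\left(0,\frac34\right].$$

Thus upward moves are sometimes accepted and sometimes rejected, while downward moves are always accepted. All the assumptions of [7] hold. By (3),

$$\bar P_l(\theta,\theta+1)=\frac13\left(\frac{\theta}{\theta+1}\right)^2E\frac{Z_l(\theta)}{Z_l(\theta+1)},\qquad \bar P_l(\theta+1,\theta)=\frac13.$$

The function $Z_l$ depends only on the parity of $\theta$. The ratio $R=Z_l(1)/Z_l(2)$ equals $4/3$ when all the auxiliary samples are $0$, and $2/3$ when all are $1$. Both events have positive probability, so $\tau=E(R)E(1/R)>1$ by the Cauchy-Schwarz inequality.

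The reversible measure of the birth-and-death chain $\bar P_l$ gives the state $2j+1$ a mass proportional to $\tau^j/(2j+1)^2$, so it is infinite. The chain is therefore not positive recurrent, and $\bar P_l^k(\theta_0,\theta)\to0$ for each $\theta$. For every $l$ and $\theta_0$, it follows that

$$\lim_{k\to\infty}\|\bar P_l^k(\theta_0,\cdot)-\Pi\|=2.$$

## 5. DISCUSSION

In this paper, we have derived the convergence theorem of [7] from the exact reversibility of the AEX kernel. Resampling replaces the reference measure $\lambda$ by $\mu_l$, and the exchange algorithm is valid for any reference measure. The example shows that this structure can be lost by averaging the kernel, so that closeness of one-step kernels alone cannot prove the theorem.

Two limitations of the original theorem remain. First, it concerns powers of $\tilde P_l$, so it does not by itself cover a run in which the collection keeps growing. That setting is the subject of [10]. Second, condition (1) is restrictive. For an ERGM with affinely independent statistics, it forces $\Theta$ to be bounded.

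## APPENDIX A

For a function $U\ge1$ on $\tilde{\mathcal X}$, let $\|h\|_U=\sup|h|/U$, and let $\mathcal L_U$ be the space of measurable $h$ with $\|h\|_U<\infty$. The following is condition $(A_2)$ of [7] for the compact set $\mathcal W$, with the constants renamed. Irreducibility always means irreducibility with respect to some nonzero measure.

$(A_2)$ Each $Q_w$, $w\in\mathcal W$, is irreducible and aperiodic. There are a function $V:\tilde{\mathcal X}\to[1,\infty)$, a set $\mathcal C$, a probability measure $\nu$, an integer $r\ge1$, and constants $s\ge2$, $\beta\in(0,1)$ and $b,\zeta,\delta,c>0$ such that, for all $w,w'\in\mathcal W$:

(i) $Q_w^rV^s\le\beta^rV^s+bI_{\mathcal C}$, $\ Q_wV^s\le\zeta V^s$, and $Q_w^r(\xi,\cdot)\ge\delta\nu(\cdot)$ for $\xi\in\mathcal C$.

(ii) $\|Q_wh-Q_{w'}h\|_U\le c\,|w-w'|\,\|h\|_U$ for $h\in\mathcal L_U$, with $U=V$ and with $U=V^s$.

We use two standard facts about an irreducible and aperiodic kernel $Q$ on a countably generated space.

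**(F1)** [17, Theorem 1]. If $Q$ has an invariant probability $\gamma$, then $\gamma$ is the only one, and $\|Q^n(\xi,\cdot)-\gamma\|\to0$ for $\gamma$-almost every $\xi$.

**(F2)** [13, Theorems 15.0.1 and 16.0.1]. Suppose that $QU\le\beta'U+b'I_{\mathcal C}$ for a finite function $U\ge1$, a small set $\mathcal C$, and constants $\beta'<1$ and $b'<\infty$. Then $Q$ has a unique invariant probability $\gamma$, and $\gamma(U)<\infty$. Moreover, there are $B<\infty$ and $\varrho<1$ such that $\|Q^nh-\gamma(h)\|_U\le B\varrho^n\|h\|_U$ for all $n$ and all $h\in\mathcal L_U$.

## APPENDIX B

**Proof of Lemma 3.1.** Assume $|g|\le1$, and set

$$H_w(i,\boldsymbol z)=u_w(i,\boldsymbol z)\{g(\boldsymbol z)-\lambda(g)\},\qquad M_l=\sum_{t=1}^lH_{w_t}(\xi_t).$$

By (1) and the compactness of $\mathcal W$, the function $u_w$ is bounded above and away from zero. Hence $|\mu_l(g)-\lambda(g)|\le C|M_l|/l$. Also, $H_w$ is bounded and Lipschitz in $w$, uniformly on $\tilde{\mathcal X}$. The factor $u_w$ cancels the density in (4), so $\gamma_w(H_w)=0$ for every $w$.

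It suffices to show that $EM_l^2\le Cl$. This gives the second assertion at once. It also gives $\sum_jE(M_{j^2}/j^2)^2<\infty$, so that $M_{j^2}/j^2\to0$ almost surely. As the increments of $M_l$ are bounded, $M_l/l\to0$ almost surely.

*Moments.* Put $U_w=\sum_{j=0}^{r-1}\beta^{-j}Q_w^jV^s$. By $(A_2)$,

$$V^s\le U_w\le CV^s,\qquad Q_wU_w\le\beta U_w+CI_{\mathcal C},\qquad |U_w-U_{w'}|\le C|w-w'|V^s. \tag{8}$$

Together with (5), this yields

$$EU_{w_{t+1}}(\xi_{t+1})\le(1+Ca_{t+1})\{\beta\,EU_{w_t}(\xi_t)+C\}.$$

Since $a_t\to0$ and $s\ge2$, we obtain $\sup_tEV^2(\xi_t)<\infty$.

*Poisson equation.* By (8) and Jensen's inequality, (F2) applies to $Q_w$ with $U=U_w^{1/s}$, which lies between $V$ and $CV$. Thus $I-Q_w$ has a bounded inverse $G_w=\sum_{n\ge0}Q_w^n$ on the Banach space $\mathcal L_V$ modulo constants. By $(A_2)$(ii) and the continuity of inversion, $G_w$ is bounded on the compact set $\mathcal W$. The identity $G_w-G_{w'}=G_w(Q_w-Q_{w'})G_{w'}$ then shows that it is Lipschitz in $w$.

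Let $h_w$ be the representative of $G_wH_w$ that vanishes at $\xi_0$. On functions vanishing at $\xi_0$, the norm $\|\cdot\|_V$ is at most $1+V(\xi_0)$ times the quotient norm. Hence

$$\|h_w\|_V\le C,\qquad\|h_w-h_{w'}\|_V\le C|w-w'|.$$

The function $h_w-Q_wh_w-H_w$ is constant, and integration against $\gamma_w$ shows that the constant is zero.

*Summation.* Writing $h_t$ for $h_{w_t}$, we therefore have

$$M_l=\sum_{t=1}^l\{h_t(\xi_{t+1})-Q_{w_t}h_t(\xi_t)\}+\{h_1(\xi_1)-h_{l+1}(\xi_{l+1})\}+\sum_{t=1}^l(h_{t+1}-h_t)(\xi_{t+1}).$$

The first sum is a martingale with increments bounded in $L^2$, so its $L^2$ norm is at most $C\sqrt l$. The middle term has $L^2$ norm at most $C$. By (5), the last sum has $L^2$ norm at most $C\sum_{t\le l}a_{t+1}$. This is at most $C\sqrt l$, because $(A_1)$ implies $\sum_ta_t^2<\infty$. □

**Proof of Lemma 3.2.** By (2) and (3),

$$\frac{\pi(\theta|\boldsymbol y)}{Z_\mu(\theta)}\,q(\theta'|\theta)A_\mu(\theta,\theta')=\int\frac{\min\{\pi(\theta|\boldsymbol y)q(\theta'|\theta)f(\boldsymbol x|\theta'),\ \pi(\theta'|\boldsymbol y)q(\theta|\theta')f(\boldsymbol x|\theta)\}}{Z_\mu(\theta)Z_\mu(\theta')}\,\mu(d\boldsymbol x).$$

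The right side is symmetric in $\theta$ and $\theta'$, which is detailed balance. □

**Proof of Theorem 3.1.** Let $d_n(\theta)=\|P^n(\theta,\cdot)-\Pi\|$. For $k\ge n$, Lemma 3.2 gives

$$\tilde P_l^k(\theta_0,\cdot)-\Pi=\{\tilde P_l^n(\theta_0,\cdot)-\Pi_l\}\tilde P_l^{k-n}+(\Pi_l-\Pi).$$

A Markov kernel does not increase the norm of a signed measure. Hence

$$\sup_{k\ge n}\|\tilde P_l^k(\theta_0,\cdot)-\Pi\|\le d_n(\theta_0)+D_{l,n}, \tag{9}$$

where

$$D_{l,n}=\|\tilde P_l^n(\theta_0,\cdot)-P^n(\theta_0,\cdot)\|+2\|\Pi_l-\Pi\|.$$

*The term $D_{l,n}$.* We use the telescoping identity $\tilde P_l^n-P^n=\sum_{j<n}P^j(\tilde P_l-P)\tilde P_l^{n-1-j}$, as in [2] and [7]. Together with $Z_l\ge f_*$, it gives

$$D_{l,n}\le2\sum_{j=0}^{n-1}\iint|A_l-A|(\theta,\theta')\,q(\theta'|\theta)\,d\theta'\,P^j(\theta_0,d\theta)+\frac2{f_*}\int|Z_l-1|\,d\Pi. \tag{10}$$

Now $Z_l(\theta)-1=(\mu_l-\lambda)(f(\cdot|\theta))$. Since $0\le A_l\le1$, (3) also gives

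$$|A_l-A|(\theta,\theta')\le|Z_l(\theta')-1|+\big|(\mu_l-\lambda)\big(\alpha(\theta,\cdot,\theta')f(\cdot|\theta')\big)\big|.$$

By Lemma 3.1, each integrand in (10) tends to zero almost surely at each fixed argument, and has expectation at most $C/\sqrt l$. The integrands are bounded, and the integrating measures are nonrandom with mass at most one. Fubini's theorem and bounded convergence yield

$$D_{l,n}\to0\ \text{ a.s. as } l\to\infty,\qquad ED_{l,n}\le Cn/\sqrt l. \tag{11}$$

*The term $d_n(\theta_0)$.* The functions $d_n$ decrease to a limit $d$, and $d=0$ $\Pi$-almost everywhere by (F1). We pass to every starting point as is usual for MH kernels [17]. The inequality $d_{n+1}\le Pd_n$ gives $d\le Pd$. Accepted moves have a distribution that is absolutely continuous with respect to $\Pi$, so $d(\theta_0)\le\rho(\theta_0)d(\theta_0)$. If $\rho(\theta_0)<1$, then $d(\theta_0)=0$. If $\rho(\theta_0)=1$, then $\delta_{\theta_0}$ is invariant and so equals $\Pi$, and again $d(\theta_0)=0$.

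*Conclusion.* Choose $K$ with $d_K(\theta_0)\le\varepsilon/2$. This choice involves only the exact algorithm. Then use (11) to choose $L$ with $D_{l,K}\le\varepsilon/2$ for all $l>L$. Inequality (9) with $n=K$ proves (6), and its expectation for general $n$ proves (7). Finally,

$$\|E[\tilde P_l^k(\theta_0,\cdot)]-\Pi\|\le E\|\tilde P_l^k(\theta_0,\cdot)-\Pi\|\le\varepsilon/2+CK/\sqrt l\le\varepsilon$$

whenever $k>K$ and $l>(2CK/\varepsilon)^2$. □
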